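# The Exact Leading Term in Multiple-policy High-confidence Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

How many samples does it take to estimate the returns of $K$ given policies in a tabular MDP to accuracy $\epsilon$ with confidence $1-\delta$? Existing finite-horizon guarantees depend on how much the policies overlap, and they are not instance-optimal. We show that on every MDP the answer is $(2\Gamma+o(1))\log(1/\delta)/\epsilon^2$ as $\epsilon,\delta\to0$, where $\Gamma$ is the value of a variance-weighted design problem. We prove this both with a generative model and with episodic access. The quantity $\Gamma$ never exceeds the coefficient in the disagreement bound of Dann, Ghavamzadeh and Marinov, and it can be smaller by a factor of order $KH$ for horizon $H$. Our upper and lower bounds are non-asymptotic. With a generative model, the $1/\epsilon$ remainder of our algorithm is also optimal in the worst case, up to logarithmic factors.

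## 1 INTRODUCTION

Estimating the return of a policy is a basic task in reinforcement learning, and it often has to be done for several candidates at once. Running each candidate separately is wasteful, since one observed transition is informative about every policy that uses it. Dann et al. (2023) formalized the problem of sharing such observations as *multiple-policy high-confidence policy evaluation*. Their main theorem bounds the number of samples by the *expected disagreement* of the target policies. They also showed that their sampler is not instance-optimal, which left open what quantity governs the problem. Chen et al. (2025) later obtained a guarantee in terms of optimized occupancy ratios.

Both guarantees measure only where the targets go. But a transition needs many samples only if some target visits it often *and* its outcome matters to that target's return. The same transition may matter a great deal to one target and not at all to another.

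Our work combines these two effects in a *design complexity* $\Gamma$ and proves that it is the right quantity, including the constant. With a generative model, for any $\eta\in(0,1]$, our algorithm uses

$$(1+\eta)\frac{2\Gamma\log(4K/\delta)}{\epsilon^2}+\tilde O\Big(\frac{\sqrt{H^3\Phi X}}{\eta\epsilon}+X\Big)$$

samples (Theorem 8). Here $X$ counts state-action pairs, and $\Phi\le X$ is the sum over pairs of the largest target occupancy. No lower bound on occupancies or variances is assumed. We then obtain the corresponding leading term without a generative model (Theorem 14).

Two lower bounds accompany these results. The first shows that no correct algorithm improves the leading term as $\epsilon,\delta\to0$ on any MDP, even if the algorithm is tailored to that MDP (Theorem 9). The second shows that the remainder $\sqrt{H^3\Phi X}/\epsilon$ is unavoidable in all four parameters (Theorem 11). It is the cost of finding out which transitions are noisy.

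## 2 PRELIMINARIES AND NOTATIONS

**Notations:** We write $[K]=\{1,\dots,K\}$ and $y_+=\max\{y,0\}$. Inequalities between vectors are coordinatewise. The notation $O$ hides absolute constants, and $\tilde O$ also hides logarithms.

The MDP has $S$ states in layers $\mathcal S_1=\{s_1\},\dots,\mathcal S_H$, with $H\ge2$. Each state has between one and $A$ actions. Let $\mathcal X_h$ be the set of state-action pairs $x=(s,a)$ in layer $h$. The pairs that have a transition form $\mathcal X=\bigcup_{h<H}\mathcal X_h$, and $X=|\mathcal X|\le SA$. A pair $x\in\mathcal X_h$, $h<H$, has an unknown successor distribution $P_x$ on $\mathcal S_{h+1}\cup\{s_\perp\}$, where $s_\perp$ is terminal and has value zero. Rewards $r(x)\in[0,1]$ are deterministic and known.

The targets $\pi_1,\dots,\pi_K$ are known Markov policies and may be stochastic. Target $k$ has value function $V_k$, return $v_k=V_k(s_1)$ and occupancy measure $d_k=d^{\pi_k}$. Let $\sigma_k(x)$ be the standard deviation of $V_k$ under $P_x$, and put

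$$\psi_k(x)=d_k(x)\sigma_k(x),\qquad d^{\max}(x)=\max_kd_k(x),\qquad\Phi=\sum_{x\in\mathcal X}d^{\max}(x).$$

An *allocation* is a vector $n\ge0$ indexed by $\mathcal X$. We write $\|g\|_n^2=\sum_xg(x)^2/n(x)$, with $0/0=0$. For $\epsilon\in(0,H]$ and $\delta\in(0,1/2)$, set

$$\ell=\log\frac{4K}\delta,\qquad\tau=\frac\epsilon{\sqrt{2\ell}},\qquad\delta_0=\frac{\epsilon\delta}{64H^2X},\qquad L=\log\frac{KSX^2}{\delta_0}\ge\ell .$$

We use a few standard facts. Occupancy measures form a convex polytope, described by the flow equations. By the law of total variance, a trajectory $x_1,x_2,\dots$ of $\pi_k$ satisfies

$$\mathbb E\Big[\sum_{j\ge h}\sigma_k^2(x_j)\,\Big|\,x_h\Big]\le H^2/4.\tag{1}$$

If another kernel $P'$ has returns $v'_k$ and occupancies $d'_k$, then

$$v'_k-v_k=\sum_xd'_k(x)(P'_x-P_x)V_k.\tag{2}$$

Finally, suppose $Y\ge0$ and an event $\mathcal E$ satisfy $\mathbb E[\mathbb 1_{\mathcal E}e^{\nu Y}]\le\exp(\mu(e^\nu-1))$ for all real $\nu$, as a binomial with mean $\mu$ does. Chernoff's bound and $y\log(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2$ give

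$$\mathbb P\big(\mathcal E,\ |\sqrt Y-\sqrt\mu|>\sqrt L\big)\le2e^{-L}.\tag{3}$$

## 3 PROBLEM SETTING & EXISTING APPROACHES

We consider the fixed-accuracy problem. An algorithm is *$(\epsilon,\delta)$-correct* if, for every transition kernel, it stops almost surely and its estimates satisfy

$$\mathbb P\big(\forall k\in[K]:\ |\hat v_k-v_k|\le\epsilon\big)\ge1-\delta .$$

Its sample size $N$ is the number of queries if it has a generative model, and the number of episodes otherwise. We discuss the closest earlier methods in turn.

### 3.1 Coupled Monte-Carlo Estimation

For deterministic targets, Dann et al. (2023) simulate one trajectory per target in each round. Targets at the same pair share a successor sample. The expected disagreement $\mathcal D$ is the expected number of distinct pairs visited in a round. Their Theorem 5 and Corollary 6 give

$$N=O\Big(\frac{H^2\mathcal D\log(K/\delta)}{\epsilon^2}+KH\log\frac1\delta\Big),\tag{4}$$

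where we display the factor $H^2$ that comes from their number of rounds. Each simulated trajectory has the correct law, so $\Phi\le\mathcal D$. Their Lemma 8 gives an MDP with $\mathcal D=\Omega(\sqrt K)$ and $\Phi=O(\log K)$. Their Theorems 11 and 12 treat episodic access by charging each query the inverse probability of reaching its state.

### 3.2 Estimation with Optimized Coverage

The CAESAR algorithm of Chen et al. (2025) estimates the target occupancies coarsely and then optimizes a sampling distribution. Up to lower-order terms, it uses

$$\tilde O\Big(\frac{H^4}{\epsilon^2}\sum_h\chi_h\Big)\text{ episodes},\qquad\chi_h=\min_\mu\max_k\sum_{x\in\mathcal X_h}\frac{d_k(x)^2}{\mu(x)},\tag{5}$$

where $\mu$ ranges over mixtures of occupancy measures. Dragazis et al. (2026) develop a related design for linear contextual bandits. Neither (4) nor (5) depends on the variances $\sigma_k^2$.

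### 3.3 Variance-Aware Data Collection

Sampling in proportion to weight times standard deviation goes back to Neyman (1934), and sizing an experiment from a pilot sample to Stein (1945). Carpentier et al. (2015) learn such allocations in bandits. Mukherjee et al. (2022) treat the mean squared error of one policy in a tree MDP, and their analysis assumes known transitions. Liu et al. (2025) design a variance-reducing behavior policy shared by several targets.

For a fixed behavior policy with expected counts $n$, the quantity $\|\psi_k\|_n^2$ is the Cramér–Rao bound of Jiang and Li (2016). Yin and Wang (2020) show that the model-based estimator attains it, after a burn-in that depends on the smallest occupancy. We use this estimator and the martingale decomposition of its error (Yin et al., 2021). Our analysis must also learn the allocation and avoid that burn-in.

### 3.4 Fixed-Confidence Lower Bounds

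Russo and Pacchiano (2025) evaluate entire value vectors in discounted communicating MDPs. They prove a lower bound as $\delta\to0$ using alternatives at distance $2\epsilon$. It is the value of a non-convex program, and their algorithm follows a convex relaxation. Comparing with one alternative at distance $2\epsilon$ would lose a factor of four in our setting. We instead let the alternative depend on the algorithm's answer, an idea from pure exploration with several correct answers (Degenne and Koolen, 2019; Poiani et al., 2025).

## 4 OPTIMAL MULTI-POLICY EVALUATION WITH A SAMPLING ORACLE

To treat both access models with one procedure, we separate requesting samples from paying for them.

**Definition 1.** *Given an integer allocation $n$, a* sampling oracle *returns $n(x)$ fresh independent draws from $P_x$ for every $x$. A* cost *is a monotone, subadditive and positively homogeneous function $c\ge0$ of the allocation.*

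The natural costs for the two access models are

$$c_{\rm gen}(n)=\sum_xn(x),\qquad c_{\rm ep}(n)=\inf\{T\ge0:\ n\le Td^\pi\text{ for some policy }\pi\}.$$

The second is the coverage complexity of Al-Marjani et al. (2023). It is subadditive because occupancy measures can be mixed.

A pair whose estimated variance is zero cannot simply be ignored. It may hide a rare transition, and it also determines the weight that the estimator gives to later pairs. We therefore keep all allocations above a floor.

**Definition 2.** *Let $\alpha\in(0,1/40]$ and $B=2HL/(\alpha\epsilon)$. An integer allocation $f$ is a* floor *if there are $m\ge B$ and $b>0$ such that*

$$f\ge\max\{b,\ 2md^{\max}+2L\}\qquad\text{and}\qquad\kappa:=\min\{H/b,\ X/m\}\le m/B^2 .$$

The floors we construct have size of order $1/\epsilon$. Hats denote quantities computed in the empirical MDP of a batch.

> **Algorithm 1: Evaluation by Pilot Design**
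>
> **input:** targets, oracle, cost $c$, floor $f$, parameters $\epsilon,\delta,\alpha$
>
> 1. Request a pilot batch $f$, and compute $\hat d_k$ and $\hat V_k$ for all $k$.
> 2. Let $\hat\sigma_k^2(x)$ be the unbiased sample variance of $\hat V_k$ over the successors drawn at $x$. Put $\hat\psi_k=\hat d_k\hat\sigma_k$.
> 3. Choose $z\ge0$ minimizing $c(z)$ subject to $\max_k\|\hat\psi_k\|_{f+z}\le(1-6\alpha)\tau$.
> 4. Request a new batch $n=f+\lceil z\rceil$.
> 5. **return** the returns $\hat v_k$ of the targets in the empirical MDP of the new batch.

Step 3 is a convex program. Its minimum is attained for both costs with which we run the algorithm.

### 4.1 Theoretical Analysis

The next lemma, proved in Appendix A, controls the errors in the norm $\|\cdot\|_f$. This norm dominates $\|\cdot\|_{f+z}$ for every $z\ge0$, so one event covers all allocations that Step 3 might choose.

**Lemma 3.** *Let $f$ be a floor, and draw a batch with a fixed allocation $n\ge f$.*

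*(a) With probability at least $1-4\delta_0$, all $k$ satisfy $m\hat d_k\le f$ and $\|(\hat d_k-d_k)\sigma_k\|_f\le\alpha\tau$.*

*(b) With probability at least $1-6\delta_0$, all $k$ satisfy $\|\hat\psi_k-\psi_k\|_f\le4\alpha\tau$.*

We begin with correctness.

**Theorem 4.** *If $f$ is a floor, then Algorithm 1 satisfies $\max_k|\hat v_k-v_k|\le\epsilon$ with probability at least $1-\delta/2-10\delta_0$.*

*Proof.* Condition on a pilot that satisfies Lemma 3(b). Then $n$ is fixed and $\|\psi_k\|_n\le(1-2\alpha)\tau$. Let $s'_{x,i}$ be the samples of the new batch and $\hat d_k$ its occupancies. By (2),

$$\hat v_k-v_k=\sum_x\sum_{i=1}^{n(x)}\frac{\hat d_k(x)}{n(x)}\big(V_k(s'_{x,i})-P_xV_k\big).$$

Reveal the samples in order of their layers, and multiply each term by $\mathbb 1\{m\hat d_k(x)\le n(x)\}$. Since $\hat d_k(x)$ depends only on earlier layers, the modified terms are martingale differences. They are bounded by $R=H/m\le\alpha\epsilon/(2\ell)$.

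On the event of Lemma 3(a) for the new batch, no term is changed, and the predictable variation is

$$\|\hat d_k\sigma_k\|_n^2\le(\|\psi_k\|_n+\alpha\tau)^2\le(1-\alpha)\tau^2=:w .$$

Freedman's inequality (Freedman, 1975) says that a martingale with increments bounded by $R$ has absolute value at least $\epsilon$ and predictable variation at most $w$ with probability at most $2\exp(-\epsilon^2/(2w+2R\epsilon/3))$. Here $2w+2R\epsilon/3\le\epsilon^2/\ell$, so this probability is at most $\delta/(2K)$. A union bound completes the proof. □

The sample size is governed by the following quantity.

**Definition 5 (Design complexity).** *For a cost $c$, let $\Gamma_c=\inf\{c(z):\max_k\|\psi_k\|_z\le1\}$. For the two access models this reads*

$$\Gamma_{\rm gen}=\inf_{\mu}\max_k\sum_x\frac{d_k(x)^2\sigma_k(x)^2}{\mu(x)},\qquad\Gamma_{\rm ep}=\inf_\pi\max_k\sum_x\frac{d_k(x)^2\sigma_k(x)^2}{d^\pi(x)},$$

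*where $\mu$ ranges over distributions on $\mathcal X$ and $\pi$ over policies.*

By (1), the allocation $z=H^2d^{\max}/4$ is feasible. Together with subadditivity, this gives

$$\Gamma_c\le\frac{H^2}4c(d^{\max}),\qquad c_{\rm gen}(d^{\max})=\Phi\le X,\qquad c_{\rm ep}(d^{\max})\le\sum_x\frac{d^{\max}(x)}{\max_\pi d^\pi(x)}\le X.\tag{6}$$

**Theorem 6.** *Suppose the pilot satisfies Lemma 3(b). For every $z'\ge0$ with $\max_k\|\psi_k\|_{f+z'}\le(1-10\alpha)\tau$, the two batches of Algorithm 1 cost at most $c(z')+3c(f)$ in total. In particular, they cost at most*

$$\frac{2\Gamma_c\,\ell}{(1-10\alpha)^2\epsilon^2}+3c(f).$$

*Proof.* By the triangle inequality, $z'$ is feasible in Step 3, so $c(z)\le c(z')$. Since $f\ge1$, we have $n\le z+2f$. This proves the first claim. For the second, divide any allocation feasible in Definition 5 by $(1-10\alpha)^2\tau^2$. □

It remains to find a cheap floor. A doubling procedure, given in Appendix A, supplies what is needed.

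**Lemma 7.** *With $O(LX\log(2X))$ queries to a generative model, one can compute $u\in(0,1]^{\mathcal X}$ such that, with probability at least $1-16\delta_0$, $u\ge d^{\max}$ and $U:=\sum_xu(x)\le8\Phi$.*

We can now state the main result.

**Theorem 8.** *For every $\eta\in(0,1]$ there is an $(\epsilon,\delta)$-correct algorithm with a generative model whose number of queries is at most*

$$(1+\eta)\frac{2\Gamma_{\rm gen}\log(4K/\delta)}{\epsilon^2}+O\Big(\frac{L\sqrt{H^3\Phi X}}{\eta\epsilon}+LX\log(2X)\Big),\tag{7}$$

*both with probability at least $1-\delta$ and in expectation. The algorithm is given neither $\Gamma_{\rm gen}$ nor $\Phi$.*

*Proof.* Take $\alpha=\eta/40$, so that $(1-10\alpha)^{-2}\le1+\eta$. Compute $u$ as in Lemma 7 and set

$$m=B\sqrt{HX/U},\qquad b=B\sqrt{HU/X},\qquad f=\lceil b+2mu+2L\rceil .$$

Then $m\ge B$ and $H/b=m/B^2$. On the event of Lemma 7, $f$ is therefore a floor, and

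$$c_{\rm gen}(f)\le3B\sqrt{HUX}+3LX\le3B\sqrt{8H\Phi X}+3LX .$$

Run Algorithm 1 with $c_{\rm gen}$. Theorem 4 gives failure probability at most $\delta/2+26\delta_0\le\delta$, and Theorem 6 gives (7).

For the bound in expectation, halt with an arbitrary output whenever the next batch would take the total above (7) evaluated at $\Gamma_{\rm gen}=H^2X/4$ and $\Phi=X$. By (6), this happens only if an event of Lemma 3 or Lemma 7 fails, so correctness is unaffected. Such a failure has probability at most $26\delta_0\le\epsilon/(H^2X)$. It contributes $O(L/\epsilon+L/\eta+L\log(2X))$ to the expectation, which the remainder in (7) absorbs. □

### 4.2 Discussion on the Design Complexity

By (6), $\Gamma_{\rm gen}\le H^2\Phi/4\le H^2\mathcal D/4$, so the leading term of (7) is never worse than that of (4).

The gain can be large even relative to $\Phi$. Let $H\ge3$, and give $s_1$ a single action that leads with equal probability to $s_\perp$ or to a deterministic path. At each state of the path, every target plays its own action, with a reward in $[1/2,1]$. Then $\mathcal D\ge\Phi=1+K(H-2)/2$. Every target's total reward has variance $\Theta(H^2)$, so a Bernstein bound does not help the coupled sampler. However, only the first transition is random, so $\Gamma_{\rm gen}\le H^2/4$. The leading term improves by a factor of order $KH$.

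The remainder in (7) depends on $X$, whereas (4) does not. For very large state spaces, one can alternate queries between the two algorithms, each run with confidence parameter $\delta/2$, and return the first answer. This achieves the minimum of (4) and (7) up to a constant factor.

We next show that the leading term cannot be improved on any instance. Let

$$\lambda_\delta=\Big(\sqrt{1+2\log(1/(2\delta))}-1\Big)^2,$$

so that $\lambda_\delta\sim2\log(1/\delta)$ as $\delta\to0$. Both lower bounds below are proved in Appendix A.

**Theorem 9.** *Let $c=c_{\rm gen}$ for a generative model and $c=c_{\rm ep}$ for episodic access. On every MDP, for every $\eta\in(0,1]$, every $(\epsilon,\delta)$-correct algorithm satisfies*

$$\mathbb E[N]\ge(1-\eta)\frac{\lambda_\delta\Gamma_c}{\epsilon^2}-\frac{3\lambda_\delta H\,c(d^{\max})}{\eta\epsilon}.$$

Taking $\eta=\epsilon^{1/4}$ in Theorems 8 and 9 identifies the limit.

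**Corollary 10.** *Fix an MDP and targets. Let $N^*(\epsilon,\delta)$ be the infimum of $\mathbb E[N]$ on this MDP over all $(\epsilon,\delta)$-correct algorithms with a generative model. Then*

$$\lim_{(\epsilon,\delta)\to(0,0)}\frac{\epsilon^2N^*(\epsilon,\delta)}{\log(1/\delta)}=2\Gamma_{\rm gen},$$

*and the algorithm of Theorem 8 attains this limit on every MDP.*

The remainder in (7) is larger than the correction in Theorem 9. The next result shows that it is nevertheless necessary.

**Theorem 11.** *There is an absolute constant $c_0>0$ with the following property. Let $C\ge1$, and let $K,w\ge1$ and $H\ge4$ be integers with $wH\ge C/c_0$. For every sufficiently small $\epsilon$, there is a family of MDPs with $K$ deterministic targets, $\Phi=\Theta(KH)$ and $X=\Theta(KwH)$, such that every $(\epsilon,1/4)$-correct algorithm with a generative model satisfies*

$$\mathbb E[N]\ge\frac{C\,\Gamma_{\rm gen}}{\epsilon^2}+\frac{c_0}{\sqrt C}\cdot\frac{\sqrt{H^3\Phi X}}\epsilon$$

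*on some member of the family.*

Thus, if an algorithm's leading term is within logarithmic factors of $\Gamma_{\rm gen}/\epsilon^2$, its worst-case remainder can beat ours by at most logarithmic factors.

## 5 SAMPLING ORACLE WITHOUT A GENERATIVE MODEL

We now implement the oracle with episodes. As in Dann et al. (2023), a preprocessing phase discards pairs that are hard to reach. To preserve the leading constant, we then serve an entire batch with one behavior policy, so that each episode contributes in all layers.

Planning this policy requires coarse occupancy estimates for all policies. Learning them layer by layer is a known technique (Li et al., 2023; Chen et al., 2025), and we prove the version that we need. Put

$$\gamma=\frac{\alpha\epsilon}{H^2X},\qquad\zeta=\frac{\alpha\gamma}X,\qquad T_0=\Big\lceil\frac{32SHXL}{\alpha\zeta}\Big\rceil .$$

Algorithm 2 builds a kernel $\tilde P$, whose occupancies we denote by $\tilde d^\pi$.

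> **Algorithm 2: Preprocessing**
>
> For $h=1,\dots,H-1$ and each $x\in\mathcal X_h$:
>
> 1. Compute $W(x)=\max_\pi\tilde d^\pi(x)$ and a maximizer $\pi_x$ from the layers already built.
> 2. Play $\pi_x$ for $T_0$ episodes. Count the visits $N_x$ to $x$ and the transitions $N_x(s')$ from it.
> 3. Set $\tilde P_x(s')=(\sqrt{N_x(s')}-\sqrt L)_+^2/\max\{N_x,1\}$ for $s'\in\mathcal S_{h+1}$. Give the remaining mass to $s_\perp$.

**Lemma 12.** *With probability at least $1-4\delta_0$, every policy $\pi$ satisfies $\tilde d^\pi\le d^\pi\le(1+2\alpha)\tilde d^\pi+\zeta$ on $\mathcal X$.*

Let $\mathcal G=\{x:W(x)\ge\gamma\}$, and define the computable cost

$$\tilde c(n)=\min\{T\ge0:\ n\le T\tilde d^\pi\text{ on }\mathcal G\text{ for some }\pi\}.$$

Let $P'$ agree with $P$ on $\mathcal G$ and send all other pairs to $s_\perp$. Primes refer to this truncated MDP.

> **Algorithm 3: Episodic Sampling Oracle**
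>
> 1. Given $n$, find $T$ and $\pi$ attaining $\tilde c((1+\alpha)n+2L/\alpha)$. Play $\pi$ for $\lceil T\rceil$ episodes.
> 2. For $x\in\mathcal G$, return the first $n(x)$ successors observed at $x$, padded with $s_\perp$ if there are too few. For other $x$, return $n(x)$ copies of $s_\perp$.

**Lemma 13.** *On the event of Lemma 12, the following hold.*

*(a) A call to Algorithm 3 uses at most $(1+\alpha)\tilde c(n)+3LX/(\alpha\gamma)$ episodes. It can be coupled to agree with an exact oracle for $P'$ with probability at least $1-2\delta_0$.*

*(b) $\tilde c\le(1+3\alpha)c_{\rm ep}$.*

*(c) For all $k$, $|v_k-v'_k|\le\alpha\epsilon$. Moreover, $\|\psi'_k\|_n\le\|\psi_k\|_n+\alpha\tau$ whenever $n\ge2Bd^{\max}$.*

Combining these lemmas with Section 4.1 gives the episodic guarantee. All three proofs are in Appendix B.

**Theorem 14.** *For every $\eta\in(0,1]$ there is an $(\epsilon,\delta)$-correct algorithm whose number of episodes is at most*

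$$(1+\eta)\frac{2\Gamma_{\rm ep}\log(4K/\delta)}{\epsilon^2}+O\Big(\frac{SH^3X^4L}{\eta^3\epsilon}\Big),$$

*both with probability at least $1-\delta$ and in expectation. Consequently, Corollary 10 holds for episodic access with $\Gamma_{\rm ep}$ in place of $\Gamma_{\rm gen}$.*

To compare with earlier bounds, recall that a round of the coupled sampler with exact transitions queries $x$ with probability at least $d^{\max}(x)$. The query is charged at least $1/\max_\pi d^\pi(x)$ episodes. By (6), $\Gamma_{\rm ep}$ is at most $H^2/4$ times the expected charge of such a round.

Next, mixing the $H$ minimizers in (5) uniformly and using $\sigma_k\le H/2$ gives $\Gamma_{\rm ep}\le\frac{H^3}4\sum_h\chi_h$. Our leading term thus improves on CAESAR's by a factor of order at least $H$ on every instance. In the example of Section 4.2 it also saves a factor of order $K$, since there $\Gamma_{\rm ep}\le H^2/4$ while $\chi_h\ge K/2$ for $h\ge2$. We have not optimized the remainder in Theorem 14, and it can exceed those of the earlier bounds.

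## 6 CONCLUSION

The design complexity gives the exact leading term of multiple-policy evaluation on every tabular finite-horizon MDP, with or without a generative model. With a generative model, we also determined the worst-case remainder up to logarithmic factors. Two questions remain open. For fixed $\delta$, the leading terms of our upper and lower bounds differ by a factor of order $\log(2K)$. The optimal remainder under episodic access is also unknown.

## A Proofs from Section 4

### A.1 Concentration of the empirical model

We first show that a sufficiently sampled empirical model concentrates as well as an average of $m$ independent trajectories, with no accumulation over layers.

**Lemma 15.** *Fix a policy, a state $s_0$ in a layer $h_0<H$, and $m>0$. Let $d$ and $\hat d$ be the true and empirical occupancies when starting from $s_0$. Suppose the fixed integer allocation satisfies $n\ge\min\{m,\,2md+2L\}$. Then, with probability at least $1-4Xe^{-L}$,*

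$$\big|\sqrt{\hat d}-\sqrt d\,\big|\le\sqrt{L/m}\ \text{ on }\mathcal X,\qquad|\hat V(s_0)-V(s_0)|\le H\sqrt{L/(2m)}.$$

*Proof.* Let $g$ be a real function on state-action pairs that vanishes after a layer $t\ge h_0$. Let $G$ be its sum along a true trajectory. Define

$$F(s)=\log\mathbb E[e^G\mid\text{start at }s],\qquad F(s_\perp)=0,\qquad Q(x)=g(x)+\log P_xe^F,$$

with $Q=g$ on $\mathcal X_H$. Jensen's inequality gives $\sum_a\pi(a|s)Q(s,a)\le F(s)$. Put

$$Z_h=\sum_{j<h}\sum_{x\in\mathcal X_j}\hat d(x)g(x)+\sum_{x\in\mathcal X_h}\hat d(x)Q(x).$$

Then $Z_{h_0}\le F(s_0)$, $Z_t=\sum\hat dg$, and

$$Z_{h+1}-Z_h\le\sum_{x\in\mathcal X_h}\hat d(x)\big(\hat P_xF-\log P_xe^F\big).$$

Let $\mathcal F_h$ be generated by the samples in layers before $h$. Both $Z_h$ and the event $\mathcal E_h=\{m\hat d\le n\text{ on }\mathcal X_h\}$ are $\mathcal F_h$-measurable. On $\mathcal E_h$, concavity of $y\mapsto y^{m\hat d(x)/n(x)}$ gives

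$$\mathbb E\big[e^{m\hat d(x)\hat P_xF}\mid\mathcal F_h\big]=\big(P_xe^{m\hat d(x)F/n(x)}\big)^{n(x)}\le(P_xe^F)^{m\hat d(x)}.$$

Different pairs have independent samples, so $\mathbb E[\mathbb 1_{\mathcal E_h}e^{mZ_{h+1}}\mid\mathcal F_h]\le e^{mZ_h}$. Writing $\mathcal E_{<t}=\bigcap_{h_0\le h<t}\mathcal E_h$ and iterating,

$$\mathbb E\Big[\mathbb 1_{\mathcal E_{<t}}\exp\Big(m\sum\hat dg\Big)\Big]\le\big(\mathbb E[e^G\mid\text{start at }s_0]\big)^m.\tag{8}$$

For $y\in\mathcal X_t$, take $g=\nu\mathbb 1_y$. The right side of (8) is at most $\exp(md(y)(e^\nu-1))$. By (3), the probability that $\mathcal E_{<t}$ holds and the occupancy bound fails at $y$ is at most $2e^{-L}$.

Wherever the occupancy bound holds, $m\hat d\le\min\{m,2md+2L\}\le n$. Hence $\mathcal E_{<t}$ holds if $t$ is the first layer with a failure. The probability of any failure is therefore at most $2Xe^{-L}$, and without a failure $\mathcal E_{<H}$ holds.

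Finally, take $g=\nu r$ in (8). Hoeffding's lemma for a total reward in $[0,H]$ and Chernoff's bound give

$$\mathbb P\big(\mathcal E_{<H},\ |\hat V(s_0)-V(s_0)|>H\sqrt{L/(2m)}\big)\le2e^{-L}.\qquad□$$

*Proof of Lemma 3.* Let $\rho=H\sqrt{L\kappa/m}$. By Definition 2, $\rho\le H\sqrt L/B\le\alpha\tau$. We drop the index $k$ and take union bounds over it.

(a) Apply Lemma 15 from $s_1$. It gives $m\hat d\le2md+2L\le f$ and $(\hat d-d)^2\le2L(\hat d+d)/m$. Both $d$ and $\hat d$ have total mass at most $H$ and are at most $f/m$. Since $f\ge b$, the sums $\sum_xd/f$ and $\sum_x\hat d/f$ are at most $\kappa$. Therefore

$$\|\hat d-d\|_f\le2\sqrt{L\kappa/m}=2\rho/H.\tag{9}$$

The claim follows from $\sigma\le H/2$.

(b) Also apply Lemma 15 from each state $s$ in layers $2,\dots,H-1$, with $m_s=\max\{b,md(s)\}$. Its hypothesis holds because $n\ge b$ and $d(s)d(x\mid s)\le d(x)$. All applications, including those in (a), succeed with probability at least $1-4KX^2e^{-L}\ge1-4\delta_0$. Values in layer $H$ are exact, and the earlier layers contain at most $X$ states. Summing over those states,

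$$\sum_xd(x)P_x(\hat V-V)^2\le\frac{H^2L}2\sum_s\frac{d(s)}{m_s}\le\frac{H^2L\kappa}2.\tag{10}$$

We use Theorem 10 of Maurer and Pontil (2009): for $j\ge2$ i.i.d. variables in $[0,H]$, the square root of the unbiased sample variance is within $H\sqrt{2L/(j-1)}$ of the true standard deviation with probability at least $1-2e^{-L}$.

The values $\hat V$ in the layer after $x$ are independent of the samples at $x$, so this theorem applies conditionally on them. Standard deviation is a seminorm. Thus, except with probability $2\delta_0$, all pairs and targets satisfy

$$|\hat\sigma(x)-\sigma(x)|\le2H\sqrt{L/f(x)}+\sqrt{P_x(\hat V-V)^2}.$$

Using $d^2/f\le d/(2m)$, Minkowski's inequality and (10),

$$\|d(\hat\sigma-\sigma)\|_f\le\frac{(2+2^{-1/2})H\sqrt{L\kappa}}{\sqrt{2m}}\le2\rho .$$

Since $\hat\sigma\le H$, (9) gives $\|(\hat d-d)\hat\sigma\|_f\le2\rho$. The two vectors sum to $\hat\psi-\psi$. □

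*Proof of Lemma 7.* Start from $u_0\equiv1$. In round $j\ge1$, draw a fresh batch $\lceil2^{j+1}Lu_{j-1}+2L\rceil$ and set

$$u_j=\min\{1,\ 2\max_k\hat d_k+2^{1-j}\},\qquad U_j=\sum_xu_j(x).$$

Return $u_j$ as soon as $U_j\ge12X2^{-j}$.

The first layer alone gives $U_j\ge1$, so there are at most $\lceil\log_2(12X)\rceil\le4X$ rounds. If round $j$ is reached, then $U_{j-1}<24X2^{-j}$, so the round uses at most $51LX$ queries.

Suppose $u_{j-1}\ge d^{\max}$. Then Lemma 15 applies to each target with $m=2^jL$, and it yields

$$d^{\max}\le u_j\le4d^{\max}+6\cdot2^{-j}.$$

By induction, this holds in all rounds except with probability $16KX^2e^{-L}\le16\delta_0$. At termination, $U_j\le4\Phi+U_j/2$. □

### A.2 Proof of Theorem 9

Assume $\mathbb E[N]<\infty$, and let $\bar n(x)$ be the expected number of successors observed at $x$. Then $c(\bar n)\le\mathbb E[N]$. For episodes, this holds because $\bar n$ satisfies the flow equations with initial mass $\mathbb E[N]$.

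Write $\lambda=\lambda_\delta$, so that $\sqrt\lambda+\lambda/2=\log(1/(2\delta))$. Put $\beta=\eta/3$, $m=\lambda H/(\beta\epsilon)$ and $n=\bar n+md^{\max}$. We claim that

$$\|\psi_k\|_n^2\le\frac{\epsilon^2}{(1-\beta)^3\lambda}\quad\text{for all }k.\tag{11}$$

By Definition 5, (11) implies $c(n)\ge(1-\eta)\lambda\Gamma_c/\epsilon^2$. The theorem then follows from $c(n)\le c(\bar n)+mc(d^{\max})$.

**Two alternatives.** Suppose (11) fails for some $k$. Drop this index and let $w=\|\psi\|_n^2<\infty$. There is then $t>0$ with

$$(1-\beta)tw>\epsilon\qquad\text{and}\qquad t^2w<(1-\beta)\lambda .$$

Dividing these inequalities shows $t\le\lambda/\epsilon$. Define

$$\theta(x)=\frac{td(x)}{n(x)}\le\frac\beta H,\qquad\xi(x,s')=\theta(x)\big(V(s')-P_xV\big),\qquad P^\pm_x(s')=P_x(s')\big(1\pm\xi(x,s')\big).$$

These are valid kernels, since $\xi$ is centered and $|\xi|\le\beta$. We will use

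$$-\log(1+y)\le-y+\frac{y^2}{2(1-\beta)}\qquad(|y|\le\beta).\tag{12}$$

**The return moves by more than $\epsilon$.** Along a trajectory of the target, let $Y=\sum_h\theta(x_h)\sigma^2(x_h)$. Under $P$ we have $\mathbb E[Y]=tw$. Let $\Lambda$ be the likelihood ratio of the trajectory under $P^+$ or $P^-$ relative to $P$. By (2), $v^\pm-v=\pm\mathbb E[\Lambda Y]$.

Expanding the square and applying (1) gives

$$\mathbb E[Y^2]\le2\cdot\frac\beta H\cdot\frac{H^2}4\,\mathbb E[Y]=\frac{\beta H}2\mathbb E[Y].$$

Next, $(1-y)_+^2\le2(y-1-\log y)$ for $y>0$. Together with $\mathbb E[\Lambda]=1$ and (12), this gives

$$\mathbb E[(1-\Lambda)_+^2]\le2\mathbb E[-\log\Lambda]\le\frac{\sum_xd\theta^2\sigma^2}{1-\beta}\le\frac{2\beta}H\mathbb E[Y].$$

By Cauchy–Schwarz, $\mathbb E[(1-\Lambda)_+Y]\le\beta\mathbb E[Y]$. Hence $\mathbb E[\Lambda Y]\ge(1-\beta)tw>\epsilon$, so $v^+>v+\epsilon$ and $v^-<v-\epsilon$.

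**The algorithm must reject one alternative.** Let $\xi_i$ be the value of $\xi$ at the algorithm's $i$-th observed transition. The likelihood ratios of its transcript are $\Lambda^\pm=\prod_i(1\pm\xi_i)$. An output $\hat v\le v$ is wrong under $P^+$, and an output $\hat v>v$ is wrong under $P^-$. Therefore $\mathbb E[\min\{\Lambda^+,\Lambda^-\}]\le2\delta$. Jensen's inequality and (12) give

$$\log\frac1{2\delta}\le\mathbb E\Big|\sum_i\xi_i\Big|+\frac{\mathbb E\sum_i\xi_i^2}{2(1-\beta)}.$$

The $\xi_i$ are bounded martingale differences and the stopping time is integrable. Thus

$$\mathbb E\Big(\sum_i\xi_i\Big)^2=\mathbb E\sum_i\xi_i^2=\sum_x\bar n\theta^2\sigma^2\le t^2w<(1-\beta)\lambda .$$

It follows that $\log(1/(2\delta))<\sqrt\lambda+\lambda/2$, a contradiction. This proves (11). □

### A.3 Proof of Theorem 11

**Construction.** Let $J=\lfloor H/2\rfloor-1\ge H/5$, $R=H-J-1\ge H/2$ and $M=wJ$. Set

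$$q=\frac{2^{-19}}C,\qquad p=\frac{64\,\epsilon w}{R\sqrt{qM}}.$$

For small enough $c_0$, the hypothesis gives $qM\ge256$. Take $\epsilon$ small enough that $M\sqrt p\le1$ and $RJ^2p^2\le\epsilon$.

The initial state has $K$ actions, and all other states have one. Target $k$ plays action $k$, which leads uniformly to one of $w$ chains reserved for that target. Each chain has $J$ states, called *cells*, in layers $2,\dots,J+1$. A separate deterministic path occupies layers $3,\dots,H$ and pays reward one in each of its last $R$ layers. All other rewards are zero.

A *sound* cell moves to the next cell in its chain, or to $s_\perp$ if it is last. A *leaky* cell instead jumps to the rewarding path with probability $p$, and otherwise behaves like a sound cell. The family consists of all choices of leaky cells. We have $X=K+KM+H-3=\Theta(KwH)$ and $KJ/2\le\Phi\le KH$.

Make each cell leaky independently with probability $q$. Let $Z_k$ count the leaky cells among the $M$ cells of target $k$. A chain with $i$ leaky cells has value $R(1-(1-p)^i)$, so

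$$|v_k-RpZ_k/w|\le RJ^2p^2\le\epsilon.\tag{13}$$

**The design complexity is small.** Only leaky cells and the initial pair contribute to $\psi_k$. A leaky cell contributes at most $R\sqrt p/w$. The initial pair contributes at most $RJp\le R\sqrt p/w$.

The allocation $z=\sum_k\psi_k\sum_x\psi_k(x)$ is feasible in Definition 5, so $\Gamma_{\rm gen}\le\sum_k(\sum_x\psi_k(x))^2$. Since $\mathbb E(Z_k+1)^2\le2(qM)^2$,

$$\frac{C\,\mathbb E[\Gamma_{\rm gen}]}{\epsilon^2}\le\frac{2CK(qM)^2R^2p}{w^2\epsilon^2}=\frac{2^{13}CqKM}p=\frac{KM}{64p}.\tag{14}$$

**Many queries are needed.** Let $N_k$ count the queries to the cells of target $k$. Let $\mathcal E$ be the event that $N_k\le M/(8p)$ and at most $M/4$ of these cells are seen to jump. On $\mathcal E$, at least $M/2$ cells have been queried fewer than $1/(2p)$ times and have never jumped.

The likelihood of a transcript factorizes over cells, even for an adaptive algorithm, so the cell types are independent under the posterior. A cell with $j<1/(2p)$ queries and no jump is leaky with posterior probability

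$$\frac{q(1-p)^j}{1-q+q(1-p)^j}\in[q/2,q].$$

On $\mathcal E$, the posterior variance $\varsigma^2$ of $Z_k$ is therefore at least $qM/8$.

A sum of independent Bernoulli variables with variance $\varsigma^2$ has characteristic function bounded in modulus by $\exp(-2\varsigma^2t^2/\pi^2)$ on $[-\pi,\pi]$. By Fourier inversion, each value of $Z_k$ has posterior probability at most $\sqrt{\pi/(8\varsigma^2)}\le2/\sqrt{qM}$.

By (13), a given output can be correct for at most $4\epsilon w/(Rp)+1=\sqrt{qM}/16+1$ values of $Z_k$. Its posterior probability of being correct on $\mathcal E$ is thus at most $1/8+1/8=1/4$. Correctness forces $\mathbb P(\mathcal E^c)\ge1/2$.

Markov's inequality gives $\mathbb P(Z_k>M/4)\le4q\le1/4$, so $\mathbb P(N_k>M/(8p))\ge1/4$. Summing over $k$ gives $\mathbb E[N]\ge KM/(32p)$. With (14),

$$\mathbb E\Big[N-\frac{C\,\Gamma_{\rm gen}}{\epsilon^2}\Big]\ge\frac{KM}{64p}=\frac{KRJ^{3/2}\sqrt{qw}}{2^{12}\epsilon}=\Omega\Big(\frac{K\sqrt w\,H^{5/2}}{\sqrt C\,\epsilon}\Big).$$

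Some member of the family attains at least this average. Every member has $\sqrt{H^3\Phi X}=O(K\sqrt w\,H^{5/2})$, which completes the proof. □

## B Proofs from Section 5

### B.1 Proofs for Algorithms 2 and 3

*Proof of Lemma 12.* Given the earlier data, $N_x$ is binomial. Given $N_x$, so is $N_x(s')$. By (3), except with probability $2X(S+1)e^{-L}\le4\delta_0$, all $x$ and $s'$ satisfy

$$\big|\sqrt{N_x(s')}-\sqrt{N_xP_x(s')}\big|\le\sqrt L,\qquad\sqrt{N_x}\ge\sqrt{T_0d^{\pi_x}(x)}-\sqrt L .$$

The first inequality gives $\tilde P\le P$ on nonterminal successors, and hence $\tilde d^\pi\le d^\pi$. If $T_0W(x)\ge16L$, the second gives $N_x\ge T_0W(x)/2$. In that case,

$$P_x(s')\le\Big(\sqrt{\tilde P_x(s')}+2\sqrt{L/N_x}\Big)^2\le\Big(1+\frac\alpha H\Big)\tilde P_x(s')+\frac{16HL}{\alpha T_0W(x)}.$$

Let $P^\flat=\min\{P,(1+\alpha/H)\tilde P\}$ on nonterminal successors, with the remaining mass on $s_\perp$. Let $e(x)\le1$ be the mass moved to $s_\perp$ at $x$. Whether or not $T_0W(x)\ge16L$, we have $W(x)e(x)\le16SHL/(\alpha T_0)$.

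The occupancy $d^\flat$ of $\pi$ under $P^\flat$ satisfies $d^\flat\le(1+\alpha/H)^H\tilde d^\pi\le(1+2\alpha)\tilde d^\pi$. A trajectory of $P^\flat$ can be obtained by killing a trajectory of $P$. The probability of being killed is

$$\sum_xd^\flat(x)e(x)\le2\sum_xW(x)e(x)\le\zeta .$$

Therefore $d^\pi\le d^\flat+\zeta$. □

*Proof of Lemma 13.* By subadditivity,

$$\tilde c(n)\le\sum_{x\in\mathcal G}\frac{n(x)}{W(x)},\qquad\text{so}\qquad\tilde c(\mathbf 1)\le X/\gamma.\tag{15}$$

(a) The episode count follows from (15). Draw an infinite i.i.d. list of successors for each pair in advance, and let the $i$-th visit use the $i$-th entry. Algorithm 3 agrees with the exact oracle that reads the first $n(x)$ entries, unless some $x\in\mathcal G$ is visited fewer than $n(x)$ times. The number of visits is binomial with mean at least

$$(1+\alpha)n(x)+2L/\alpha\ge\big(\sqrt{n(x)}+\sqrt L\big)^2 .$$

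By (3), a shortfall has probability at most $2Xe^{-L}\le2\delta_0$.

(b) If $n\le Td^\pi$, then $n\le(1+2\alpha)T\tilde d^\pi+T\zeta$. By (15), $\tilde c(n)\le(1+2\alpha)T+T\zeta X/\gamma=(1+3\alpha)T$.

(c) Outside $\mathcal G$ we have $d_k\le2\gamma$. A trajectory of $\pi_k$ therefore meets $\mathcal X\setminus\mathcal G$ with probability at most $p_0=2X\gamma=2\alpha\epsilon/H^2$.

The difference $\Delta=V_k-V'_k$ is nonnegative. At each state it is at most $H$ times the probability of meeting $\mathcal X\setminus\mathcal G$ from there. Hence $\Delta(s_1)\le Hp_0\le\alpha\epsilon$, and $\sum_{s\in\mathcal S_h}d_k(s)\Delta(s)^2\le H^2p_0$ in every layer.

Now $\psi'_k=0$ outside $\mathcal G$, and $d'_k\le d_k$ everywhere. Thus $\psi'_k(x)\le\psi_k(x)+d_k(x)\sqrt{P_x\Delta^2}$. When $n\ge2Bd^{\max}$, the squared norm of the last term is at most

$$\frac1{2B}\sum_xd_k(x)P_x\Delta^2\le\frac{H^3p_0}{2B}=\frac{\alpha^2\epsilon^2}{2L}\le\alpha^2\tau^2 .\qquad□$$

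### B.2 Proof of Theorem 14

Let $\alpha=\eta/60$. Run Algorithm 2 and condition on the event of Lemma 12. Set

$$m=B\sqrt X,\qquad b=1,\qquad f=\big\lceil2m\big((1+2\alpha)W+\zeta\big)+2L\big\rceil .$$

Then $f\ge2md^{\max}+2L$ and $X/m=m/B^2$. Since $d'_k\le d_k$, $f$ is a floor for $P'$. By (15), $\tilde c(f)\le4mX+3LX/\gamma$.

Run Algorithm 1 with cost $\tilde c$, using Algorithm 3 as its oracle, and couple both calls with an exact oracle for $P'$. By Theorem 4 and Lemma 13, all estimates are within $(1+\alpha)\epsilon$ of the true returns. The total failure probability, including preprocessing and the two couplings, is at most $\delta/2+18\delta_0\le\delta$.

Take any $z'$ with $\max_k\|\psi_k\|_{z'}\le(1-11\alpha)\tau$. Lemma 13(c) gives $\max_k\|\psi'_k\|_{f+z'}\le(1-10\alpha)\tau$, so Theorem 6 applies to $P'$ with this $z'$. Use Lemma 13(a) and (b), and take the infimum of $c_{\rm ep}(z')$. The total number of episodes is at most

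$$\frac{(1+\alpha)(1+3\alpha)}{(1-11\alpha)^2}\cdot\frac{2\Gamma_{\rm ep}\ell}{\epsilon^2}+XT_0+O\Big(mX+\frac{LX}{\alpha\gamma}\Big).$$

The terms after the first sum to $O(SH^3X^4L/(\alpha^3\epsilon))$.

Now run the whole procedure with $\epsilon/(1+\alpha)$ in place of $\epsilon$. The accuracy becomes $\epsilon$, and the leading factor becomes

$$\frac{(1+\alpha)^3(1+3\alpha)}{(1-11\alpha)^2}\le\frac1{1-28\alpha}\le1+\eta .$$

The bound in expectation follows from the halting argument in the proof of Theorem 8, since $\Gamma_{\rm ep}\le H^2X/4$ by (6). Finally, taking $\eta=\epsilon^{1/4}$ here and in Theorem 9 gives the episodic version of Corollary 10. □
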